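# Learning from corrupted inputs by counting ties

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit classification against an adversary who sees each test input and replaces it by one of at most $m$ alternatives. The main learning theorem of Feige, Mansour and Schapire (2015) says that an ERM oracle for a class $\mathcal H$ suffices to find a near optimal mixture of hypotheses in polynomial time. Existing proofs solve a game on the training sample using multiplicative weights, and then prove a generalization bound for the adversarial loss.

We give a short proof that needs neither step. Its ingredients are Hoeffding's inequality, applied to the ordinary error of single hypotheses, and the fact that randomly shifted integers are rarely tied for first place. The same argument gives a near optimal local algorithm for the inference setting, without matchings or augmenting paths.

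## 1. Introduction

Suppose that we train a filter on messages whose labels we trust, knowing that future senders may reword each message in one of a few ways. A natural plan is to rehearse the attack. We take a new batch of messages, replace each one by the wording that fools the largest number of our previous filters, and train another filter on the result. After enough rounds, we predict using one of the filters chosen at random.

We show that this plan succeeds if each wording gets a random head start in the count. This proves Theorem 4 of Feige, Mansour and Schapire (2015) in full. The output is a mixture from the given class, it competes with the best such mixture, and the running time is polynomial in $1/\epsilon$, $\log 1/\delta$, $m$ and $\log|\mathcal H|$.

The reason is as follows. For a fixed message, the adversarial loss is governed by the largest of the counts. That count can grow only when the new filter errs on the leading wording, or when the lead is tied. The first event is an ordinary classification error, on exactly the distribution that the new filter was trained for. The second event is rare because of the head starts.

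The whole proof is in Section 3. Sections 4 and 5 reuse its one lemma for inference and for bipartite vertex cover. The appendices discuss sample size and are not needed for the theorem.

### Related work

The proof of Feige et al. (2015) has two stages. The first solves the empirical game, using a multiplicative weights analysis and the minimax theorem. The second transfers the solution to the true distribution, by sparsifying mixtures and proving uniform convergence of their adversarial loss.

Later treatments keep both stages. Attias et al. (2022) carry out the second using Rademacher complexity and an $\ell_\infty$ contraction inequality, which handles infinite classes and gives a better dependence on $\epsilon$ than ours. Ahmadi et al. (2023) run the first for $T=O(\epsilon^{-2}\log m)$ rounds and apply a VC bound to the majority vote. For a finite class, one can shorten the second stage to a union bound over the $|\mathcal H|^T$ possible outputs, but this still requires the empirical game, its weighted ERM problems and the transfer. Our proof has none of these, and it never estimates the adversarial loss of any hypothesis from data.

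Other reductions address different problems. Montasser et al. (2020) assume realizability. Montasser et al. (2024) consider an adversary who commits to a transformation before seeing the input. Montasser (2026) and Hanneke and Shaeiri (2026) use an oracle that already minimizes an adversarial loss.

The individual ideas that we use are known. Averaging best responses to a low regret opponent follows Freund and Schapire (1999), and using a separate opponent for each input follows Feige et al. (2015). Our opponent is the perturbed leader of Hannan (1957) and Kalai and Vempala (2005). Lemma 1 is an integer version of its regret bound, analyzed through the expected maximum as in Abernethy et al. (2014). The estimate for ties is the easiest case of the isolating lemma (Mulmuley et al., 1987). Drawing new examples in each round goes back to boosting by filtering (Schapire, 1990), which Blum et al. (2022) use in robust learning. Our contribution is to combine these ideas directly on the true distribution, where the second stage is unnecessary.

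For inference, running times independent of the domain size were obtained by Feige et al. (2018) through fractional independent sets in hypergraphs. Local algorithms for general covering programs appear in Kuhn et al. (2006), and the threshold rounding in Section 5 is standard.

## 2. Model

Let $\mathcal X$ and $\mathcal Z$ be finite sets of uncorrupted and corrupted inputs. Let $D$ be a distribution on $\mathcal X$, and let $f:\mathcal X\to\{0,1\}$ be any target function. Each $x$ has a known nonempty set $\rho(x)\subseteq\mathcal Z$ of at most $m$ corruptions. With $\ell(a,y)=|a-y|$, the adversarial loss of $h:\mathcal Z\to[0,1]$ is
$$\mathcal L(h)=E_{x\sim D}\Big[\max_{z\in\rho(x)}\ell(h(z),f(x))\Big].$$

An adversary *policy* $P$ assigns to each $x$ a distribution $P_x$ on $\rho(x)$. The loss against this policy is
$$\mathcal L_P(h)=E_{x\sim D}\,E_{z\sim P_x}[\ell(h(z),f(x))].$$
An average is at most a maximum, so $\mathcal L_P(h)\le\mathcal L(h)$. Since $\ell(a,y)$ equals $a$ or $1-a$, it is affine in $a$, and hence $\mathcal L_P$ is affine in $h$.

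In the *learning* setting, $D$ and $f$ are unknown and we receive independent examples $(x,f(x))$ with $x\sim D$. We have a finite class $\mathcal H$ of functions $\mathcal Z\to\{0,1\}$. Given a list of pairs $(z,y)$, an *ERM oracle* returns a member of $\mathcal H$ with the fewest mistakes on the list. Let $\Delta(\mathcal H)$ be the set of mixtures, that is, convex combinations of members of $\mathcal H$, and let
$$error^*=\min_{h\in\Delta(\mathcal H)}\mathcal L(h).$$
A mixture $h$ is *$\epsilon$-optimal* if $\mathcal L(h)\le error^*+\epsilon$. Drawing an example or a random number, evaluating a hypothesis, and calling the oracle each count as one step.

In the *inference* setting, we may query $D(x)$, $f(x)$, $\rho(x)$ and $\rho^{-1}(z)=\{x:z\in\rho(x)\}$, and we also assume $|\rho^{-1}(z)|\le m$. The benchmark $\mathcal L^*$ is the minimum of $\mathcal L(h)$ over all $h:\mathcal Z\to[0,1]$.

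## 3. Learning with an ERM oracle

We define the policies used in training and analyze them on a single input (Section 3.1). We then train against them (Section 3.2).

### 3.1. Corrupting with head starts

Fix positive integers $R$ and $T$. A sequence $h_1,\dots,h_T:\mathcal Z\to\{0,1\}$ defines policies $P^1,\dots,P^T$ as follows.

**Policy $P^t$**, on an input $x$ with label $y=f(x)$:

1. For each $z\in\rho(x)$, draw an independent uniform *head start* $r_z\in\{1,\dots,R\}$.
2. Output the $z\in\rho(x)$ with the largest *score*
$$s_t(z)=r_z+\sum_{i<t}\ell(h_i(z),y),$$
breaking ties by a fixed order.

Running $P^t$ requires only $h_1,\dots,h_{t-1}$ and the labeled example. Write
$$\bar h=\frac1T\sum_{t=1}^T h_t,\qquad \bar P=\frac1T\sum_{t=1}^T P^t,\qquad e(x)=\frac1T\sum_{t=1}^T E_{z\sim P^t_x}[\ell(h_t(z),f(x))].$$

**Lemma 1** *For every sequence $h_1,\dots,h_T$ and every $x\in\mathcal X$,*
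$$\max_{z\in\rho(x)}\ell(\bar h(z),f(x))\le e(x)+\frac RT+\frac mR.$$

**Proof** Fix the sequence and $x$, and let $y=f(x)$. Draw one set of head starts and use it for all $t$. The corruption $z_t$ selected at time $t$ then has distribution $P^t_x$. Let $M_t=\max_z s_t(z)$ for $1\le t\le T+1$. Then $M_1\le R$ and $M_{T+1}\ge T\max_z\ell(\bar h(z),y)$.

Scores are integers, and each grows by $0$ or $1$ in a round. If $z_t$ is the sole leader and its score does not grow, no other score can pass it. Therefore
$$M_{t+1}-M_t\le \ell(h_t(z_t),y)+I(\text{the lead is tied at time }t).$$

A tie means that some $z$ has a score equal to the maximum of the other scores. Given the other head starts, at most one of the $R$ values of $r_z$ makes this happen. So a tie has probability at most $m/R$. Summing over $t$ and taking expectations,
$$T\max_z\ell(\bar h(z),y)-R\le T\,e(x)+Tm/R.\qquad\blacksquare$$

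### 3.2. Training on new examples

Given $\epsilon,\delta\in(0,1)$, set
$$\gamma=\frac\epsilon4,\qquad R=\Big\lceil\frac m\gamma\Big\rceil,\qquad T=\Big\lceil\frac R\gamma\Big\rceil,\qquad n=\Big\lceil\frac{\ln(2T|\mathcal H|/\delta)}{2\gamma^2}\Big\rceil.$$

**Algorithm HS (head starts):**

1. For $t=1,\dots,T$, draw $n$ new examples and corrupt each one by an independent run of $P^t$, keeping its label. Let $h_t$ be the oracle's answer on the resulting list.
2. Output $\bar h$.

We can now prove the main theorem.

**Theorem 2** (Feige et al., 2015, Theorem 4) *With probability at least $1-\delta$, Algorithm HS outputs an $\epsilon$-optimal mixture. It runs in time polynomial in $1/\epsilon$, $\log1/\delta$, $m$ and $\log|\mathcal H|$.*

**Proof** Condition on the rounds before $t$. Then $P^t$ is fixed, the $n$ pairs of round $t$ are i.i.d., and each $h\in\mathcal H$ errs on a pair with probability $\mathcal L_{P^t}(h)$. By Hoeffding's inequality, the fraction of pairs on which $h$ errs is within $\gamma$ of this value, except with probability $2\exp(-2n\gamma^2)\le\delta/(T|\mathcal H|)$.

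So with probability at least $1-\delta$, all $T|\mathcal H|$ of these estimates are accurate. In that case, since $h_t$ makes the fewest mistakes on its list,
$$\mathcal L_{P^t}(h_t)\le\mathcal L_{P^t}(h)+2\gamma \tag{1}$$
for all $t$ and all $h\in\mathcal H$. As $\mathcal L_{P^t}$ is affine, (1) also holds for all $h\in\Delta(\mathcal H)$.

Lemma 1 holds for every sequence, and in particular for the one that the algorithm produced. Averaging it over $x\sim D$ and applying (1), we get for every $h\in\Delta(\mathcal H)$
$$\mathcal L(\bar h)\ \le\ \frac1T\sum_{t=1}^T\mathcal L_{P^t}(h_t)+2\gamma\ \le\ \mathcal L_{\bar P}(h)+4\gamma\ \le\ \mathcal L(h)+\epsilon. \tag{2}$$
Thus $\bar h$ is $\epsilon$-optimal. The algorithm makes $T=O(m/\epsilon^2)$ oracle calls, and spends $O(mT)$ steps on each of its $nT$ examples. $\blacksquare$

Inequality (2) also shows that $\bar P$ forces a loss of at least $\mathcal L(\bar h)-\epsilon\ge error^*-\epsilon$ on every mixture. The same run therefore produces a near optimal adversary for the true distribution.

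## 4. Near optimal policies in the inference setting

When $D$ and $f$ can be queried, we can respond to $P^t$ exactly, one corrupted input at a time. For $y\in\{0,1\}$, let
$$a^t_y(z)=\sum_{x\in\rho^{-1}(z):\,f(x)=y}D(x)P^t_x(z),\qquad\text{and set}\qquad h_t(z)=I\big(a^t_1(z)>a^t_0(z)\big).$$
Since $\mathcal L_{P^t}(h)=\sum_z\big[a^t_0(z)h(z)+a^t_1(z)(1-h(z))\big]$, this $h_t$ minimizes $\mathcal L_{P^t}$ over all $h:\mathcal Z\to[0,1]$.

Given $\epsilon\in(0,1)$, take $\alpha=\epsilon/4$, $R=\lceil2m/\alpha\rceil$ and $T=\lceil2R/\alpha\rceil$. To obtain a multiplicative guarantee, we stretch the average slightly: let $g(z)$ be the point of $[0,1]$ nearest to $(\bar h(z)-\alpha)/(1-2\alpha)$.

**Theorem 3** *We have $\mathcal L(g)\le(1+\epsilon)\mathcal L^*$, and $\mathcal L_{\bar P}(h)\ge(1-\epsilon)\mathcal L^*$ for every $h:\mathcal Z\to[0,1]$. Each value $g(z)$ and each distribution $\bar P_x$ can be computed deterministically, with a number of queries and arithmetic operations that depends only on $m$ and $\epsilon$.*

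**Proof** For $z\in\rho(x)$, Lemma 1 gives $\ell(\bar h(z),f(x))\le e(x)+\alpha$. For either label, the stretching replaces a loss $u$ by the point of $[0,1]$ nearest to $(u-\alpha)/(1-2\alpha)$. Hence $(1-2\alpha)\,\ell(g(z),f(x))\le e(x)$. It follows that for every $h$,
$$(1-\epsilon/2)\,\mathcal L(g)\le\frac1T\sum_{t=1}^T\mathcal L_{P^t}(h_t)\le\mathcal L_{\bar P}(h)\le\mathcal L(h).$$
Taking $h$ optimal gives the first guarantee, and $\mathcal L(g)\ge\mathcal L^*$ gives the second.

Given the values of $h_1,\dots,h_{t-1}$ on $\rho(x)$, we can compute $P^1_x,\dots,P^t_x$ by enumerating the at most $R^m$ choices of head starts. So we can compute $h_1(z),\dots,h_t(z)$ from $O(m)$ queries and the values of $h_1,\dots,h_{t-1}$ on the at most $m^2$ points of $\rho(\rho^{-1}(z))$. This is a recursion of depth $T$ with branching at most $m^2$. $\blacksquare$

## 5. Local vertex cover in bipartite graphs

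The local approximation of vertex cover, from which Feige et al. (2015) derive their inference algorithm, now follows as a consequence.

**Corollary 4** *Let $G$ be a bipartite graph of maximum degree $d$ with nonnegative vertex weights $w$, in which the side, weight and neighbors of a vertex can be queried. Using one shared random number, one can answer membership queries for a vertex cover whose expected weight is at most $1+\epsilon$ times the minimum. The cost of a query depends only on $d$ and $\epsilon$.*

**Proof** Let $\mathcal X$ be the non-isolated vertices and $\mathcal Z$ the edges. Let $\rho(x)$ be the edges at $x$, let $f(x)$ be the side of $x$, and let $m=\max(d,2)$. Section 4 never uses the fact that $D$ sums to one, so we may take $D=w$.

Given any vertex cover $C$, label each edge by the side of its endpoint outside $C$, or arbitrarily if there is none. This hypothesis errs only at vertices of $C$. Hence $\mathcal L^*\le w(C)$.

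Draw $\theta$ uniformly from $[0,1]$ and label each edge $z$ by $I(g(z)>\theta)$. Let $C_\theta$ be the set of vertices $x$ that have an incident edge whose label differs from $f(x)$. The label of an edge differs from the side of one of its endpoints, so $C_\theta$ is a vertex cover. For either value of $f(x)$,
$$\Pr[x\in C_\theta]=\max_{z\in\rho(x)}\ell(g(z),f(x)).$$
Thus $E[w(C_\theta)]=\mathcal L(g)\le(1+\epsilon)\mathcal L^*$. A membership query needs at most $d$ values of $g$. $\blacksquare$

## References

J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. In *COLT*, 2014.

S. Ahmadi, A. Blum, O. Montasser, and K. Stangl. Agnostic multi-robust learning using ERM. arXiv:2303.08944, 2023.

I. Attias, A. Kontorovich, and Y. Mansour. Improved generalization bounds for adversarially robust learning. *JMLR*, 23(175):1–31, 2022.

A. Blum, O. Montasser, G. Shakhnarovich, and H. Zhang. Boosting barely robust learners: A new perspective on adversarial robustness. arXiv:2202.05920, 2022.

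U. Feige, Y. Mansour, and R. E. Schapire. Learning and inference in the presence of corrupted inputs. In *COLT*, pages 637–657, 2015.

U. Feige, Y. Mansour, and R. E. Schapire. Robust inference for multiclass classification. In *ALT*, pages 368–386, 2018.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *NIPS*, 2016.

Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29:79–103, 1999.

J. Hannan. Approximation to Bayes risk in repeated play. In *Contributions to the Theory of Games*, volume 3, 1957.

S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 71:291–307, 2005.

F. Kuhn, T. Moscibroda, and R. Wattenhofer. The price of being near-sighted. In *SODA*, 2006.

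O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

O. Montasser, S. Hanneke, and N. Srebro. Reducing adversarially robust learning to non-robust PAC learning. In *NeurIPS*, 2020.

O. Montasser, H. Shao, and E. Abbe. Transformation-invariant learning and theoretical guarantees for OOD generalization. arXiv:2410.23461, 2024.

K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5:197–227, 1990.

## Appendix A. Logarithmic dependence on $m$

Uniform head starts give the shortest proof. Geometric ones, the discrete form of the exponential perturbations of Kalai and Vempala (2005), give better bounds.

**Proposition 5** *The guarantee of Theorem 2 can be achieved with $O(\epsilon^{-2}\log 2m)$ oracle calls and $O(\epsilon^{-4}\log(2m)\log(3|\mathcal H|/\delta))$ examples.*

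**Proof** Run Algorithm HS with
$$\gamma=\frac\epsilon6,\qquad T=\Big\lceil\frac{1+\ln m}{\gamma^2}\Big\rceil,\qquad n=\Big\lceil\frac{\ln(3|\mathcal H|/\delta)}{2\gamma^2}\Big\rceil,$$
and with integer head starts satisfying $\Pr[r_z\ge k]=(1-\gamma)^k$ for $k=0,1,2,\dots$

Two estimates in Lemma 1 change. First,
$$E[M_1]\le\int_0^\infty\min\{1,m\exp(-\gamma u)\}\,du=\frac{1+\ln m}{\gamma}\le\gamma T.$$
Second, given the other head starts, $z$ is selected at time $t$ exactly when $r_z\ge k$, for some integer $k\ge0$. It is the sole leader whenever $r_z\ge k+1$. So the probability that $z$ is selected in a tie is at most $\gamma$ times the probability that it is selected. Summing over $z$, a tie has probability at most $\gamma$. Lemma 1 therefore holds with $2\gamma$ in place of $R/T+m/R$.

Let $d_t$ be the largest absolute difference, over $h\in\mathcal H$, between the empirical error of $h$ in round $t$ and $\mathcal L_{P^t}(h)$. Hoeffding's inequality gives $\Pr[d_t>u]\le2|\mathcal H|\exp(-2nu^2)$. Using $2n\gamma^2\ge1$,
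$$E[\max(d_t-\gamma,0)]\le\int_\gamma^\infty2|\mathcal H|\exp(-2n\gamma u)\,du\le\frac{\delta}{2n\gamma}\le\delta\gamma.$$
By Markov's inequality, $\frac1T\sum_t d_t\le2\gamma$ with probability at least $1-\delta$. Inequality (1) always holds with $2d_t$ in place of $2\gamma$, so the chain (2) gives $\mathcal L(\bar h)\le error^*+6\gamma$. $\blacksquare$

## Appendix B. Comparison with the original sample bound

Theorem 3 of Feige et al. (2015) states that $\epsilon^{-4}\log(|\mathcal H|/\delta)$ examples give uniform convergence of the adversarial loss over averages of hypotheses. Proposition 5 exceeds this by a factor of order $\log 2m$. However, their sparsification must be accurate on all corruptions of an input at once, and a union bound over these introduces a factor logarithmic in $m$ there too. This does not affect their main theorem.

The following example, in the spirit of Feldman (2016), shows that some dependence on $m$ is necessary for uniform convergence.

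**Proposition 6** *For every $n\ge1$ there is an instance with $|\mathcal H|\le64n^2$ in which, for every sample of size $n$, some average of hypotheses has adversarial loss at most $1/4$ on the sample and at least $3/4$ under $D$.*

**Proof** Take a prime $q$ with $4n\le q\le8n$. Let $D$ be uniform on $\mathcal X=\mathbb F_q$, and let $f\equiv0$. Let $\rho(x)$ consist of the pairs $(x,p)$, where $p$ is a polynomial over $\mathbb F_q$ of degree at most $n$ with $p(x)\ne0$. The hypotheses are $h_{a,b}(x,p)=I(p(a)=b)$ for $a,b\in\mathbb F_q$.

Given a sample $x_1,\dots,x_n$, let $p_0(u)=\prod_i(u-x_i)$ and $h=\frac1q\sum_a h_{a,p_0(a)}$. Then $h(x,p)$ is the fraction of points at which $p$ and $p_0$ agree. If $x$ is in the sample, every $(x,p)\in\rho(x)$ has $p\ne p_0$, so the loss at $x$ is at most $n/q\le1/4$. Otherwise $(x,p_0)\in\rho(x)$, and the loss at $x$ is $1$. Hence $\mathcal L(h)\ge1-n/q\ge3/4$. $\blacksquare$
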